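# Geometric Limits of Nonlinear Manifold Clustering in High Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The strongest guarantees for clustering $d$-dimensional manifolds of curvature $\kappa$ require the gap $\delta$ between them to exceed $\kappa\zeta^2$, the amount by which a manifold bends over one sampling radius $\zeta$. The resulting sample size grows like $\delta^{-d/2}$. We show that this is not the limit of the problem, and we determine the limit with constants that do not depend on $d$. For manifolds of reach $1/\kappa$, all but a small fraction of the data can be clustered if and only if (i) $\zeta\lesssim 1/\kappa$ and (ii) $\delta\gtrsim\kappa\zeta^2/d$. Thus, once the manifolds are sampled at the scale of their reach, the gap can shrink to $1/(d\kappa)$ without any further samples. The classical condition remains necessary for any guarantee that covers every sample, and such a guarantee can cost $d^{d/2}$ times more data, up to factors $e^{O(d)}$. The result is statistical: our estimator is not computationally efficient.

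## 1 Introduction

In manifold clustering, one observes unlabeled samples from a union of $d$-dimensional manifolds and must decide which manifold generated each sample. For linear subspaces that are not too closely aligned, a number of samples proportional to $d$ lets each point be represented by points of its own cluster [3]. For curved manifolds, the linear model holds only locally, and the known guarantees ask for much denser sampling.

Shinde, Ding, Robinson and Vidal [1] made this requirement explicit for a self-expressive model derived from sparse manifold clustering and embedding [2]. Let $\zeta$ be the radius of a ball around a sample that contains $d+1$ points of its manifold, and let $\kappa$ be the curvature. Their Lemma 3 has two requirements of interest here. First, $\zeta$ must be at most the reach. Second, the deviation from a local affine model,
$$1/\kappa-\sqrt{1/\kappa^2-\zeta^2}\approx\kappa\zeta^2/2,$$
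must be smaller than a separation margin. The same quadratic law, $\delta\gtrsim\kappa\zeta^2$ for manifolds at distance $\delta$, underlies the guarantee of Arias-Castro, Chen and Lerman [4].

Under this law, reducing the gap by a factor of $100$ multiplies the sample size by $10^d$. Rates derived for fixed $d$ cannot tell whether this price is real when $d$ is large, since their constants may hide factors such as $d^{d}$. This leads to the following question.

**Question 1.** *With constants that are independent of the intrinsic dimension, how densely must manifolds of a given curvature and separation be sampled for clustering to be possible?*

### 1.1 Contributions

We show that the critical sampling radius is
$$\zeta_*\asymp\min\Big\{\frac1\kappa,\ \sqrt{\frac{d\,\delta}{\kappa}}\Big\}.\tag{1.1}$$

- *Sufficient conditions:* Below $\zeta_*$, an estimator clusters all but a small fraction of the data (Theorem 1). It requires no derivative bounds beyond the reach, no smoothness of the density and no spectral gap.
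- *Necessary conditions:* Above $\zeta_*$, every method mislabels $45\%$ of the samples in expectation on some pair of manifolds (Theorem 2).
- *The role of the classical condition:* No method can label every sample, or give every sample a nonzero manifold preserving representation, unless $\delta\gtrsim\kappa\zeta^2$ (Theorem 3).

### 1.2 Notations

We write $B(x,s)$ for a closed Euclidean ball and $\omega_d$ for the volume of the unit ball of $\mathbb R^d$. Integrals over manifolds are taken with respect to $d$-dimensional volume. The tangent space at $p$ is $T_p$, and $P_p$ is the orthogonal projection onto it. The norms $\|Df\|$ and $\|D^2f\|$ are operator norms. A positive function is *$\lambda$-log-Lipschitz* if its logarithm is $\lambda$-Lipschitz. The letters $c,C$ denote universal positive constants, and $C_b$ denotes a constant depending only on $b$. Their values may change between occurrences.

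**Outline.** Section 2 states the results, Section 3 describes the estimator, and Section 4 discusses limitations. Proofs are in Appendix A, and Appendix B reviews earlier work.

## 2 Model and Theoretical Analysis

### 2.1 Definitions and assumptions

The *reach* of a set is the supremum of those $s$ such that every point within distance $s$ of the set has a unique nearest point in it.

**Definition 1 (Configuration).** *A manifold is a compact, connected, smooth $d$-dimensional submanifold of $\mathbb R^D$, without boundary and with reach at least $1/\kappa$. A configuration is a union $\mathcal M=\bigcup_l\mathcal M_l$ of at most $L$ manifolds, at pairwise distances at least $\delta$, with total volume at most $1/\rho$.*

**Assumption 1.** *The samples $x_1,\dots,x_N$ are drawn independently from a probability measure $\mu$ on a configuration $\mathcal M$. The density of $\mu$ takes values in $[\rho,\Gamma\rho]$.*

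The volume bound in Definition 1 is automatic under Assumption 1. The next quantity is the population version of the radius used in [1].

**Definition 2 (Sampling radius).** *The sampling radius $\zeta$ is defined by $N\rho\,\omega_d\,\zeta^d=d+1$.*

**Definition 3 (Clustering error).** *The error of a labeling of the samples by $\{1,\dots,L\}$ is the fraction of wrong labels, minimized over permutations of $\{1,\dots,L\}$.*

Let $\varepsilon\in(0,1/2]$ be the target error. The parameters that do not appear in (1.1) may grow exponentially with $d$.

**Assumption 2.** *For a given $b\ge1$, each of $D$, $L$, $\Gamma$, $1/\varepsilon$ and $\log N$ is at most $e^{bd}$.*

### 2.2 Correct clustering: sufficient geometric conditions

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is a constant $C_b$ such that, if*
$$\kappa\zeta\le\frac1{C_b}\qquad\text{and}\qquad\delta\ \ge\ \delta_0:=C_b\log\Big(\frac{L\Gamma}{\varepsilon}\Big)\frac{\kappa\zeta^2}{d},\tag{2.1}$$
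*then the output of Algorithm 1 has the following properties.*

*(a) Its expected clustering error is at most $\varepsilon$.*

*(b) With probability at least $1-\varepsilon$, each component of $\mathcal M$ has all but an $\varepsilon$ fraction of its volume within distance $\delta_0$ of a single component of the fitted configuration $\widehat{\mathcal M}$, and conversely.*

*Both conclusions remain true if one observes points $\tilde x_i$ with $|\tilde x_i-x_i|\le\kappa\zeta^2/d$, where the pairs $(x_i,\tilde x_i)$ are independent.*

**Remark 1.** The two conditions in (2.1) can be read as follows.

1. **Sampling density.** The first condition involves only the reach. The sampling radius may be a constant multiple of the radius of curvature while the gap is of order $d$ times smaller.
2. **Separation.** The manifolds may be much closer to each other than either is to its own tangent planes at distance $\zeta$. Heuristically, the factor $d$ appears because a ball of radius $\zeta$ has the volume of a cube of side about $\zeta/\sqrt d$.

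### 2.3 Correct clustering: necessary geometric conditions

The lower bounds use two manifolds and noiseless samples. They apply to all methods, including randomized ones that know every parameter.

**Assumption 3.** *We have $d\ge2$, $D\ge d+4$, $L=\Gamma=2$, $N\ge1000$ and $\delta\le1/\kappa$. Moreover, $1/\rho\ge\omega_d(C/\kappa)^d$ for a sufficiently large universal $C$.*

The last condition allows enough volume for a sphere whose radius is a large constant times $1/\kappa$.

**Theorem 2.** *Let Assumption 3 hold, and suppose that either*

*(a) $\kappa\zeta\ge C$, or*

*(b) $\delta\le c\,\kappa\zeta^2/d$ and $D\ge C(d\log d+\log N)$.*

*Then every method has expected clustering error at least $0.45$ on some instance satisfying Assumption 1.*

Substituting Definition 2 into Theorems 1 and 2 answers Question 1.

**Corollary 1 (Sample complexity).** *Fix $b$ and $\varepsilon<0.45$. Let Assumptions 2 and 3 hold, let $D\ge C(d\log d+\log N)$, and set*
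$$N_*=\frac1{\rho\,\omega_d}\max\Big\{\kappa,\ \sqrt{\frac{\kappa}{d\,\delta}}\Big\}^{d}.$$
*Expected error $\varepsilon$ is achievable on all instances if $N\ge C_{b,\varepsilon}^{\,d}N_*$, and is not achievable if $N\le c^dN_*$.*

A representation of a sample by the other samples is *manifold preserving* if it uses only samples of the same manifold [1]. In particular, a nonzero representation of this kind names a second sample from that manifold.

**Theorem 3.** *Let Assumption 3 hold and let $\delta\le c\,\kappa\zeta^2$. For each of the following tasks, every method fails with probability at least $0.9$ on some instance satisfying Assumption 1:*

*(a) labeling the samples with zero error;*

*(b) naming, for every sample, another sample on the same manifold.*

For example, take $\delta=1/(d\kappa)$ and a volume of order $\omega_d(O(1)/\kappa)^d$. Then $e^{O(d)}$ samples suffice to label $99\%$ of the data, whereas labeling all of it requires $(cd)^{d/2}$.

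## 3 Clustering Data Using Local Tests

Rescale so that $\kappa=1$, and set
$$t=C_0\log\frac{L\Gamma}\varepsilon,\qquad m=b_1d,\qquad r=b_2\zeta,\qquad h=\frac{t\,r^2}{m},\qquad v=\omega_dr^d,\qquad v_0=e^{-m/20}v.$$
Here $C_0$ is a large universal constant, and $b_1,b_2$ are large constants depending only on $b$. The estimator works in balls of radius $r$ and has resolution $h$.

**Definition 4 (Local tests).** *A test at $a\in\mathbb R^D$ is a product $F=\varphi\chi$, where*

- *$\varphi:\mathbb R^D\to(0,1]$ is $(32m/r)$-log-Lipschitz and is at most $e^{-m/10}$ outside $B(a,r)$;*
- *$\chi:\mathbb R^D\to[e^{-t},1]$ is $(m/r^2)$-log-Lipschitz.*

*For configurations $\mathcal M,\mathcal M'$, define*
$$I_a(\mathcal M,F)=v_0+\int_{\mathcal M\cap B(a,r)}F,\qquad \Delta_a(\mathcal M,\mathcal M')=\sup_F\Big|\log\frac{I_a(\mathcal M,F)}{I_a(\mathcal M',F)}\Big|.$$

The function $\Delta_a$ is a finite pseudometric. The factor $\varphi$ can single out a manifold that carries an exponentially small share of the local volume. The factor $\chi$ detects displacements of size $h$. Despite this sensitivity, the metric entropy of $\Delta_a$ is only exponential in $d$.

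**Lemma 1.** *Let $r$ be smaller than a universal constant. There is a finite set $\mathcal N_a$ of configurations such that every configuration is within $\Delta_a$-distance $t/900$ of a member of $\mathcal N_a$, and*
$$\log|\mathcal N_a|\le C_b^{\,d}\,LD\log(1/r).$$
*The constant $C_b$ does not depend on $b_2$.*

For each pair in $\mathcal N_a$, fix a test that attains their distance to within $1$. Let $\mathcal F_a$ be the finite set of these tests. Fix also a cubic grid of mesh $r/(100\sqrt D)$ in $\mathbb R^D$.

**Algorithm 1** (Clustering with local tests)

*Input:* observations $\tilde x_1,\dots,\tilde x_N$ and the parameters $d,\kappa,\delta,\rho,\Gamma,L,\varepsilon,b$.

1. Let $n=\lceil\varepsilon N/4\rceil$. Round each of the first $n$ observations to a nearest grid point, and call these grid points *centers*.
2. For each center $a$ and each $F\in\mathcal F_a$, compute
$$\widehat I_a(F)=v_0+\frac1{n\rho}\sum_{i\le n}F(\tilde x_i)\,\mathbf 1\{\tilde x_i\in B(a,r)\}.$$
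3. Choose a configuration $\widehat{\mathcal M}$, each of whose points is within $r/4$ of a center, such that
$$\big|\log\big(\widehat I_a(F)/I_a(\widehat{\mathcal M},F)\big)\big|\le\log(6\Gamma)\quad\text{for all centers $a$ and all }F\in\mathcal F_a.\tag{3.1}$$
4. Label each observation by the nearest component of $\widehat{\mathcal M}$.

If Step 3 has no solution, the output is arbitrary. The proof leaves room to round the statistics $\widehat I_a(F)$, so Step 3 can be made a function of a countably valued input and hence measurable.

## 4 Discussion

We determined the sampling density needed for manifold clustering, with constants that are uniform in the intrinsic dimension. Of the two requirements in [1], sampling at the scale of the reach is unavoidable. The comparison of $\kappa\zeta^2$ with the gap is unavoidable when every sample must be correct, and otherwise it is too strong by a factor of order $d$.

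The analysis assumes disjoint manifolds of a common, known dimension. Theorem 2(b) needs codimension of order $d\log d+\log N$, and the threshold may be smaller in low codimension. Most importantly, Algorithm 1 searches over configurations and we have no efficient implementation of it. This leaves an open question: *can a convex self-expressive model, or any polynomial-time method, attain (1.1)?*

## References

[1] N. Shinde, T. Ding, D. P. Robinson, and R. Vidal. Geometric analysis of nonlinear manifold clustering. *NeurIPS*, 2024.

[2] E. Elhamifar and R. Vidal. Sparse manifold clustering and embedding. *NeurIPS*, 2011.

[3] M. Soltanolkotabi and E. J. Candès. A geometric analysis of subspace clustering with outliers. *Annals of Statistics*, 2012.

[4] E. Arias-Castro, G. Chen, and G. Lerman. Spectral clustering based on local linear approximations. *Electronic Journal of Statistics*, 2011.

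[5] E. Arias-Castro. Clustering based on pairwise distances when the data is of mixed dimensions. *IEEE Transactions on Information Theory*, 2011.

[6] S. Kinger, L. Dyballa, and S. W. Zucker. Bracketing uncertainty in clustering under the manifold hypothesis. arXiv:2609.17892, 2026.

[7] E. Arias-Castro, G. Lerman, and T. Zhang. Spectral clustering based on local PCA. *JMLR*, 2017.

[8] N. García Trillos, P. He, and C. Li. Large sample spectral analysis of graph-based multi-manifold clustering. *JMLR*, 2023.

[9] H. Chen, A. Little, and A. Narayan. Robust multi-manifold clustering via simplex paths. arXiv:2507.10710, 2025.

[10] H. Chen and C. Li. Minimax rates and improved spectral convergence for multi-manifold clustering. arXiv:2610.15892, 2026.

[11] C. Genovese, M. Perone-Pacifico, I. Verdinelli, and L. Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. *Annals of Statistics*, 2012.

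[12] V. Divol. Minimax adaptive estimation in manifold inference. *Electronic Journal of Statistics*, 2021.

[13] C. Fefferman, S. Mitter, and H. Narayanan. Testing the manifold hypothesis. *Journal of the AMS*, 2016.

[14] H. Federer. Curvature measures. *Transactions of the AMS*, 1959.

[15] P. Niyogi, S. Smale, and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete & Computational Geometry*, 2008.

[16] M.-K. von Renesse and K.-T. Sturm. Transport inequalities, gradient estimates, entropy and Ricci curvature. *Communications on Pure and Applied Mathematics*, 2005.

[17] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

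[20] A. Klivans, R. O'Donnell, and R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.

[21] F. Nazarov, M. Sodin, and A. Volberg. The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. *St. Petersburg Mathematical Journal*, 2003.

[22] M. Gromov. Curvature, Kolmogorov diameter, Hilbert rational designs and overtwisted immersions. Preprint, 2022.

## A Proofs

In Sections A.1–A.4 we take $\kappa=1$. We use the following standard consequences of the reach bound [14, 15]. There is a universal $r_0\le1/100$ such that, for every manifold $\mathcal S$ and every $p\in\mathcal S$:

- **(G1)** There is a smooth map $f:\{u\in T_p:|u|\le10r_0\}\to T_p^\perp$ with $f(0)=0$, $Df(0)=0$ and $\|D^2f\|\le2$. Its graph $\{p+u+f(u)\}$ lies in $\mathcal S$ and contains $\mathcal S\cap B(p,10r_0)$.
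- **(G2)** Consequently $|f(u)|\le|u|^2$, and the volume factor $J=\det(I+Df^TDf)^{1/2}$ satisfies $1\le J\le e^{2d|u|^2}\le2^d$ and $|\nabla\log J|\le4d|u|$. For $s\le10r_0$,
$$\omega_d(s/2)^d\le\operatorname{vol}(\mathcal S\cap B(p,s))\le\omega_d(2s)^d.$$
- **(G3)** Geodesics $\eta$ of $\mathcal S$ satisfy $|\eta''|\le|\eta'|^2$ in $\mathbb R^D$. By the Gauss equation, the Ricci curvature is at least $-2d$.

**Choice of constants.** First choose $C_0$, so that $t$ exceeds any required universal multiple of $1+\log(L\Gamma/\varepsilon)$. Next choose $b_1\ge512$ so that $t\le m/40$ and $L\cdot200^d\le e^{m/2000}$. Then choose $b_2$ as in Section A.1. Finally, take the constant in (2.1) so large that
$$r\le r_0,\qquad \delta\ge\delta_0\ge50h,\qquad (r_0/\zeta)^d\ge4/\varepsilon.$$

By (G2), $1/\rho\ge\omega_dr_0^d$, so $N\ge(r_0/\zeta)^d$. Hence $n\le\varepsilon N/2$ and $\log(1/r)\le\log N+C$. Also $h\le r^2/40$. For every configuration $\mathcal M'$ and every $a$, (G2) gives
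$$2e^{-m/10}\operatorname{vol}(\mathcal M'\cap B(a,2r))\le v_0/4.\tag{A.1}$$

### A.1 Proof of Theorem 1

We first show that $\widehat{\mathcal M}$ is close to $\mathcal M$ in $\Delta_a$ at every center. We then show that this closeness determines the labels.

**Bounding the sampling error.** Take a maximal $(r/10)$-separated set in each $\mathcal M_l$. By (G2), these sets have at most $40^d/(\rho v)\le N$ points in total, provided $b_2\ge40$. Except with probability $N\exp(-20^{-d}n\rho v)$, each of these points is within $r/10$ of one of $x_1,\dots,x_n$. On this event, every point of $\mathcal M$ is within $r/4$ of a center. In all cases, the centers belong to a deterministic set of at most $N(CD)^D$ grid points.

Fix such a grid point $a$ and a test $F\in\mathcal F_a$. The test is $(2m/r^2)$-log-Lipschitz. For large $b_2$, a displacement of size $\zeta^2/d$ therefore changes it by a factor of at most $2$. It follows that
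$$F_-(x_i)\le F(\tilde x_i)\mathbf 1\{\tilde x_i\in B(a,r)\}\le F_+(x_i),$$
where $F_-=\frac12F\,\mathbf 1\{F>2e^{-m/10}\}$ and $F_+=2F\,\mathbf 1_{B(a,2r)}$. By (A.1),
$$\int_{\mathcal M}F_-\ge\frac12\int_{\mathcal M\cap B(a,r)}F-\frac{v_0}4,\qquad\int_{\mathcal M}F_+\le2I_a(\mathcal M,F).$$
Bernstein's inequality shows that, except with probability $2e^{-cn\rho v_0}$,
$$\frac1{n\rho}\sum_{i\le n}F_-(x_i)\ge\frac12\int_{\mathcal M}F_--\frac{v_0}8,\qquad\frac1{n\rho}\sum_{i\le n}F_+(x_i)\le2\Gamma\int_{\mathcal M}F_++\frac{v_0}8.$$
These bounds give $1/4\le\widehat I_a(F)/I_a(\mathcal M,F)\le5.2\,\Gamma$.

By Lemma 1 and Assumption 2, the logarithm of the number of pairs $(a,F)$ is at most $C_b^d$, with $C_b$ independent of $b_2$. On the other hand,
$$n\rho v_0\ge(\varepsilon/4)\,b_2^d\,e^{-m/20}.$$
For large $b_2$, all the events above therefore hold with probability at least $1-\varepsilon/4$. We work on this event from now on.

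The true configuration is feasible in Step 3, so $\widehat{\mathcal M}$ exists. Fix a center $a$, and take members of $\mathcal N_a$ within $t/900$ of $\mathcal M$ and of $\widehat{\mathcal M}$. Applying (3.1) to the test chosen for this pair, for both $\mathcal M$ and $\widehat{\mathcal M}$, gives
$$\Delta_a(\mathcal M,\widehat{\mathcal M})\le\frac{4t}{900}+1+2\log(6\Gamma)\le\frac t{200}.\tag{A.2}$$
Every point of either configuration is within $r/4$ of a center. The deterministic arguments below thus apply with the two configurations in either order.

**Isolating one manifold.** The next proposition provides weights under which a given manifold is not outweighed by any other. It is proved in Section A.2.

**Proposition 1.** *Let $\mathcal S$ be a manifold. For each $p\in\mathcal S$ and $z\in T_p$ with $|z|\le r/8$, there are functions $W=W_{p,z}=e^{-V}$ and $\varphi=\varphi_{p,z}$ on $\mathbb R^D$ with the following properties. Write $\overline W=\int_{\mathcal S\cap B(p,r)}W$.*

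*(a) The function $V$ is smooth, $\nabla^2V\succeq(m/r^2)P_p$, and $|\nabla V|\le6m/r$ on $B(p,2r)$. Moreover, $\overline W\ge e^tv_0$.*

*(b) The function $\varphi$ takes values in $(0,1]$ and is $(32m/r)$-log-Lipschitz. It equals $W$ on $\mathcal S\cap B(p,r)$ and is at most $e^{-m/10}$ outside $B(p,3r/4)$. If $x\in B(p,r)$ has nearest point $q$ in $\mathcal S$, then $\varphi(x)\le W(q)$.*

*(c) For every manifold $\mathcal S'$, we have $\int_{\mathcal S'\cap B(p,3r/4)}\varphi\le C\,\overline W$.*

*(d) For each Borel set $E\subset\mathcal S$, the integral $\int_{E\cap B(p,r)}W_{p,z}$ is continuous in $(p,z)$. There is a number $Z>0$ such that, for all $x\in\mathcal S$,*
$$\frac Z4\le\int_{p\in\mathcal S\cap B(x,r)}\int_{|z|\le r/8}W_{p,z}(x)\,dz\,dp\le Z.$$

Apply this to a component $\mathcal S=\mathcal M_l$. Let $E\subset\mathcal S$ be a Borel set, and let $E^h$ be its open $h$-neighborhood in $\mathbb R^D$. Set
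$$\chi=\exp\big(-\min\{(m/r^2)\operatorname{dist}(\cdot,E),\,t\}\big).$$
This function equals $1$ on $E$ and $e^{-t}$ outside $E^h$.

Choose a center $a$ within $r/4$ of $p$. By (b), $\varphi\chi$ is a test at $a$. Using (A.1) for the portions outside $B(p,3r/4)$, and (c) for each component of $\widehat{\mathcal M}$, we get
$$\int_{E\cap B(p,r)}W\le I_a(\mathcal M,\varphi\chi),\qquad I_a(\widehat{\mathcal M},\varphi\chi)\le\int_{\widehat{\mathcal M}\cap E^h\cap B(p,3r/4)}\varphi+CLe^{-t}\,\overline W+2v_0.$$
Together with (A.2) and (a), this yields
$$\int_{E\cap B(p,r)}W\le e^{t/200}\int_{\widehat{\mathcal M}\cap E^h\cap B(p,3r/4)}\varphi+e^{-t/2}\,\overline W.\tag{A.3}$$

**Each manifold follows one fitted component.** For $j\ge1$, let
$$E_j=\{x\in\mathcal S:\operatorname{dist}(x,\widehat{\mathcal M}_j)<h\},$$
and let $E_0$ be the rest of $\mathcal S$. These sets are disjoint. Let $\nu=\nu_{p,z}$ be the probability measure on $\mathcal S\cap B(p,r)$ with density $W/\overline W$. Since $E_0^h$ misses $\widehat{\mathcal M}$, (A.3) gives $\nu(E_0)\le e^{-t/2}$. The following proposition is proved in Section A.3.

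**Proposition 2.** *If $\nu(E_0)\le e^{-t/2}$, then $\nu(E_j)\ge1-2e^{-t/100}$ for some $j\ge1$.*

This index $j$ is unique. By the continuity in (d), it is locally constant in $(p,z)$. The set of pairs $(p,z)$ is connected, so $j=\pi(l)$ depends only on $l$. Multiply the inequality $\nu(\mathcal S\setminus E_j)\le2e^{-t/100}$ by $\overline W$ and integrate over $(p,z)$. By (d),
$$\operatorname{vol}(\mathcal M_l\setminus E_{\pi(l)})\le8e^{-t/100}\operatorname{vol}(\mathcal M_l).\tag{A.4}$$
Exchanging the two configurations gives a map $\hat\pi$ in the other direction, with the same bound. This proves part (b) of the theorem.

**Distinct manifolds receive distinct labels.** Integrate (A.3) over $(p,z)$. If $y\in E^h\cap B(p,3r/4)$, its nearest point $q$ in $\mathcal S$ lies in $B(p,r)$, and $\varphi(y)\le W(q)$. Hence (d) gives
$$\tfrac14\operatorname{vol}(E)\le e^{t/200}\operatorname{vol}(\widehat{\mathcal M}\cap E^h)+e^{-t/2}\operatorname{vol}(\mathcal M_l).\tag{A.5}$$

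Take $E=E_j$ with $j=\pi(l)$, and suppose that $\hat\pi(j)\ne l$. Every point of $\widehat{\mathcal M}\cap E^h$ lies on $\widehat{\mathcal M}_j$ and is within $h$ of $\mathcal M_l$. Such a point is farther than $h$ from $\mathcal M_{\hat\pi(j)}$. By the counterpart of (A.4), these points have total volume at most $8e^{-t/100}/\rho$. Then (A.4) and (A.5) imply
$$\mu(\mathcal M_l)\le64\,\Gamma e^{-t/200}.$$

On the remaining indices, $\hat\pi\circ\pi$ is the identity, so $\pi$ is injective there and extends to a permutation. A sample in $E_{\pi(l)}$ is observed within $2h$ of $\widehat{\mathcal M}_{\pi(l)}$, so it receives the label $\pi(l)$.

The samples with $i>n$ are independent of $\widehat{\mathcal M}$. Each is therefore mislabeled with conditional probability at most
$$8\Gamma e^{-t/100}+64L\Gamma e^{-t/200}\le\varepsilon/4.$$
Counting the first $n$ samples and the exceptional event as errors, the expected error is at most $\varepsilon/2+\varepsilon/4+\varepsilon/4$. This proves part (a). $\square$

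### A.2 Proof of Proposition 1

Let $G(x)=\exp(-m|x|^2/(2r^2))$, and define
$$Y_p(x)=\int_{\mathcal S\cap B(p,3r)}G(x-y)\,dy,\qquad W(x)=e^{-m/1000}\,v\,\frac{G(x-p)}{Y_p(x)}\,G\big(P_p(x-p)-z\big).$$
For $x\in B(p,r)$, set
$$\varphi(x)=W(x)\exp\big(-26(m/r)\operatorname{dist}(x,\mathcal S)\big).$$
Extend $\varphi$ to $\mathbb R^D$ by composing it with the nearest-point projection onto $B(p,r)$.

**Part (a).** Up to an additive constant,
$$V(x)=\log\int_{\mathcal S\cap B(p,3r)}e^{(m/r^2)\left(\langle x-p,\,y-p\rangle-|y-p|^2/2\right)}dy+\frac m{2r^2}|P_p(x-p)-z|^2.$$
The gradient and Hessian of the first term are the mean and covariance of a random vector of norm at most $3m/r$. This gives the two derivative bounds in (a), and also
$$\Delta V\le10m^2/r^2\quad\text{on }\mathbb R^D.\tag{A.6}$$

For $x\in\mathcal S$, (G2) gives
$$\int_{\mathcal S\cap B(x,r/100)}G(x-y)\,dy\ge200^{-d}e^{-m/20000}v\ge e^{-m/1000}v.\tag{A.7}$$
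Thus $e^{-m/1000}v\le Y_p\le e^{m/1000}v$ on $\mathcal S\cap B(p,2r)$. In particular,
$$W(x)\le G(x-p)\quad\text{on }\mathcal S\cap B(p,2r).\tag{A.8}$$
On $\mathcal S\cap B(p,r/100)$, we have
$$V\le m\Big(\tfrac1{500}+\tfrac1{20000}+\tfrac12\big(\tfrac18+\tfrac1{100}\big)^2\Big)\le0.012\,m.$$
Therefore $\overline W\ge200^{-d}e^{-0.012m}v\ge e^{-m/80}v\ge e^tv_0$.

**Part (b).** The log-Lipschitz bound follows from (a). Let $x\in B(p,r)$ have nearest point $q\in\mathcal S$, at distance $\ell$. Then $q\in B(p,2r)$, so
$$\varphi(x)\le W(q)\,e^{-20m\ell/r}.\tag{A.9}$$
By (A.8), this is at most $1$. If $\ell\ge r/100$, it is at most $e^{-m/5}$. If $\ell<r/100$ and $|x-p|\ge3r/4$, then $|q-p|\ge r/2$ and it is at most $e^{-m/8}$.

**Part (c).** The points with $\ell\ge r/100$ contribute at most $4^de^{-m/5}v\le\overline W$. Divide the other points of $\mathcal S'\cap B(p,3r/4)$ into the shells
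$$(j-1)r/m\le\ell<jr/m,\qquad1\le j\le m.$$
Fix $j$, and set $s=jr^2/m^2$ and $k_s(x)=(2\pi s)^{-d/2}e^{-|x|^2/(2s)}$. We use $k_s$ to move the mass of the $j$th shell onto $\mathcal S$.

Let $x$ be in this shell, with nearest point $q$. Let $u\sim N(0,sI)$ on $T_q$. The symmetric event $\{|u|^2\le2sd\}$ has probability at least $1/2$. On this event, put $y=q+u+f(u)$, using the chart of $\mathcal S$ at $q$. Then $|u|\le r/10$ and $|f(u)|\le jr/m$, and $y\in B(p,r)$. Since $x-q\perp T_q$,
$$|x-y|^2\le|u|^2+4js,\qquad V(y)\le V(q+u)+6j.$$

The remainder $V(q+u)-V(q)-\langle\nabla V(q),u\rangle$ is nonnegative by convexity. Convexity also bounds the Laplacian of $V$ along $T_q$ by the full Laplacian. By (A.6) and the heat equation, the remainder has mean at most $5j$. Conditionally on the event above, its mean is at most $10j$, while the linear term has mean zero. Jensen's inequality and $J\ge1$ now give
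$$\int_{\mathcal S\cap B(p,r)}k_s(x-y)W(y)\,dy\ge\tfrac12e^{-18j}\,W(q).\tag{A.10}$$

Conversely, fix $y\in B(p,r)$ and use the chart of $\mathcal S'$ at the point nearest to $y$. A point $x$ with coordinate $u$ in this chart satisfies $|x-y|\ge|u|$. Hence
$$\int_{\mathcal S'\cap B(p,r)}k_s(x-y)\,dx\le\int_{\mathbb R^d}k_s(u)e^{2d|u|^2}du=(1-4ds)^{-d/2}\le e^j.\tag{A.11}$$
By (A.9)–(A.11) and Fubini's theorem, the $j$th shell contributes at most $2e^{20-j}\,\overline W$. Summing over $j$ proves (c).

**Part (d).** Continuity follows from dominated convergence, because the spheres of radii $r$ and $3r$ about $p$ meet $\mathcal S$ in null sets.

Fix $x\in\mathcal S$ and let $H(s)=\int_{\mathcal S\cap B(x,s)}G(x-y)\,dy$. By (A.7),
$$H(4r)-H(r/16)\le8^de^{-m/512}v\le H(r/16).$$
For $p\in\mathcal S\cap B(x,r)$, we have $H(r)\le Y_p(x)\le H(4r)$. Thus the integral of $G(x-p)/Y_p(x)$ over these $p$ is at most $1$, and its integral over $p\in\mathcal S\cap B(x,r/16)$ is at least $1/2$.

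The integral of $G(P_p(x-p)-z)$ over $|z|\le r/8$ is at most $(2\pi r^2/m)^{d/2}$. When $|x-p|\le r/16$, it is at least half of this value, by Markov's inequality and $m\ge512d$. So (d) holds with $Z=e^{-m/1000}v\,(2\pi r^2/m)^{d/2}$. $\square$

### A.3 Proof of Proposition 2

Let $\alpha=e^{-t/100}$, and suppose that the conclusion fails. Then the sets $E_j$, $j\ge1$, can be split into two groups whose unions $E'$ and $E''$ both have measure at least $\alpha$. Indeed, if one set has measure at least $\alpha$, take it as the first group. Otherwise, add sets until the total lies in $[\alpha,2\alpha)$.

We transport $E'$ to $E''$ and estimate the time spent in $E_0$ in two ways.

**An upper bound on the time in $E_0$.** By (G1), a minimizing geodesic between two points of $\mathcal S\cap B(p,r)$ has length at most $4r$. By (G3), $|\cdot-p|^2$ is convex along it, so it stays in $B(p,r)$. At unit speed, Proposition 1(a) and (G3) bound the second derivative of $V$ along it from below by
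$$\frac m{r^2(1+4r^2)}-\frac{6m}r\ \ge\ \frac m{2r^2}+2d.$$

Let $(\nu_\tau)_{0\le\tau\le1}$ be the quadratic Wasserstein geodesic on $\mathcal S$ from $\nu(\cdot\mid E')$ to $\nu(\cdot\mid E'')$. Then $\nu_\tau$ is the law of $\eta(\tau)$, for a random minimizing geodesic $\eta:[0,1]\to\mathcal S$ of constant speed.

If the Ricci curvature is at least $K$, entropy relative to volume is $K$-convex along Wasserstein geodesics [16]. We apply this with $K=-2d$ and add the potential $V$. This gives
$$0\le\mathrm{KL}(\nu_\tau\|\nu)\le\frac t{100}-\frac m{4r^2}\,\tau(1-\tau)\,\mathbb E|\eta'|^2.$$
Taking $\tau=1/2$ shows that $\mathbb E|\eta'|^2\le h/6$, and so
$$\mathbb P(|\eta'|^2\le h)\ge5/6.\tag{A.12}$$
The data processing inequality for the event $E_0$ gives, for every $\tau$,
$$\nu_\tau(E_0)\le\frac{\mathrm{KL}(\nu_\tau\|\nu)+\log2}{\log(1/\nu(E_0))}\le\frac{t/100+\log2}{t/2}<\frac12.\tag{A.13}$$

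**A lower bound on the time in $E_0$.** Fix a geodesic $\eta$ from $E'$ to $E''$ with $|\eta'|^2\le h$. Suppose that it meets $E_j$, and let $[\tau_1,\tau_2]$ be the smallest closed interval containing the times at which it does so.

Choose $q\in\widehat{\mathcal M}_j$ within $h$ of $\eta$, and let $f$ be the chart of $\widehat{\mathcal M}_j$ at $q$. The geodesic stays in $B(q,r)$. Its height above the chart is
$$Q(\tau)=(I-P_q)(\eta(\tau)-q)-f\big(P_q(\eta(\tau)-q)\big).$$
By (G1) and (G3),
$$|Q''|\le4h,\qquad\operatorname{dist}(\eta(\tau),\widehat{\mathcal M}_j)\le|Q(\tau)|\le2\operatorname{dist}(\eta(\tau),\widehat{\mathcal M}_j).$$
Hence $Q$ is within $h/2$ of an affine function on $[0,1]$. This affine function has norm at most $5h/2$ at $\tau_1$ and at $\tau_2$. Extrapolating gives $|Q|\le23h$ on the interval
$$K_j=\{\tau\in[0,1]:|\tau-\tau_1|\le4(\tau_2-\tau_1)\}.$$

Since $\delta\ge50h$, the intervals $K_j$ are disjoint. At least two of them are nonempty, so none is all of $[0,1]$. Each $K_j$ therefore has length at least $4(\tau_2-\tau_1)$. It follows that $\eta$ spends time at most $1/4$ outside $E_0$.

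With (A.12), this gives $\int_0^1\nu_\tau(E_0)\,d\tau\ge5/8$, which contradicts (A.13). $\square$

### A.4 Proof of Lemma 1

Let $\gamma=N(0,I/d)$ on $\mathbb R^d$, and let $\|\cdot\|_2$ be the norm of $L^2(\gamma)$. Let $\Pi_k$ be the orthogonal projection onto polynomials of degree at most $k$, applied coordinatewise. Let $U$ be the closed unit ball.

The next proposition is the source of the factor $d$. It shows that $e^{O(d)}$ Hermite coefficients determine a function to accuracy $1/d$, under all log-Lipschitz weights simultaneously.

**Proposition 3.** *For every $A\ge1$ there is an integer $K=K(A)$ with the following property. Let $g$ be a smooth function supported in $2U$ such that either*

*(i) $g$ takes values in a Euclidean space of any dimension, with $\|Dg\|\le1$ and $\|D^2g\|\le1$; or*

*(ii) $g$ is scalar, with $|\nabla g|\le1$.*

*If $\|\Pi_{Kd}\,g\|_2\le e^{-Kd}$, then every $(Ad)$-log-Lipschitz function $w$ on $U$ satisfies*
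$$\int_Uw\,e^{Ad|g|}\,du\le6\int_Uw\,du.$$

*Proof.* The operator $\mathcal L=\Delta/d-u\cdot\nabla$ has eigenvalue $-j$ on Hermite polynomials of degree $j$. Its energy is $\mathcal E(f)=d^{-1}\int|\nabla f|^2d\gamma$. Let $A_1$ be an integer exceeding a large universal multiple of $A$, and put $k=A_1^2d$. Define
$$\beta=\sup\{\|gq\|_2:\ q\text{ is a scalar polynomial of degree at most }k,\ \|q\|_2=1\}.$$

**Bounding $\beta$.** Fix such a $q$. Gaussian hypercontractivity [17] gives $\|P\|_4\le3^{\deg P/2}\|P\|_2$ for polynomials $P$. By Minkowski's inequality, this also holds for vector-valued polynomials. If $\deg P\le4k$ and $\|P\|_2=1$, then
$$\langle gq,P\rangle=\langle\Pi_{5k}g,qP\rangle\le3^{5k/2}\|\Pi_{5k}g\|_2.$$
We can therefore choose $K\ge5A_1^2$, depending only on $A_1$, so that $\|\Pi_{4k}(gq)\|_2\le1/(A_1d)$.

In case (i), we use the identity
$$\mathcal L(gq)=q\,\mathcal Lg+(2/d)\,Dg\,\nabla q+g\,\mathcal Lq.$$
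Here $|\mathcal Lg|\le3$ and $\|\nabla q\|_2\le\sqrt{dk}$. Also, $\mathcal Lq$ is a polynomial of degree at most $k$ and norm at most $k$. Thus
$$\|(I-\Pi_{4k})(gq)\|_2\le\frac{\|\mathcal L(gq)\|_2}{4k}\le\frac{3+2A_1+\beta k}{4k}\le\frac5{4A_1d}+\frac\beta4.$$

In case (ii), apply the definition of $\beta$ to each $\partial_iq$. This gives $\mathcal E(gq)^{1/2}\le d^{-1/2}+\beta\sqrt k$, so
$$\|(I-\Pi_{4k})(gq)\|_2\le\Big(\frac{\mathcal E(gq)}{4k}\Big)^{1/2}\le\frac1{2A_1d}+\frac\beta2.$$
Taking the supremum over $q$, we obtain $\beta\le4/(A_1d)$ in both cases.

**Passing from polynomials to weights.** The function $\tilde w=we^{Ad|g|}$ is $(2Ad)$-log-Lipschitz on $U$. Extend it to $|u|>1$ by
$$\tilde w(u)=\tilde w(u/|u|)\,e^{-4Ad(|u|-1)}.$$
Let $S$ be its integral over the unit sphere. In polar coordinates,
$$\int_U\tilde w\ge S\int_0^1(1-s)^{d-1+2Ad}ds\ge\frac S{3Ad},\qquad\int_{U^c}\tilde w\le\frac S{3Ad},\qquad\int_{U^c}|u|^2\tilde w\le\frac S{2Ad}.$$
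Rescale $w$ so that $\int_{\mathbb R^d}\tilde w=1$. Then $\int_U\tilde w\ge1/2$ and $\int|u|^2\tilde w\le3$.

Let $\psi=(\tilde w/\gamma)^{1/2}$, where $\gamma$ also denotes the Gaussian density. This function is locally Lipschitz, $\|\psi\|_2=1$, and
$$\mathcal E(\psi)=\frac1{4d}\int|\nabla\log\tilde w+d\,u|^2\,\tilde w\le CA^2d\le\frac k{16}.$$
Hence $q=\Pi_k\psi$ satisfies $\|\psi-q\|_2\le1/4$. For $E=\{|g|>16/(A_1d)\}$, the bound on $\beta$ gives $\|q\mathbf 1_E\|_2\le1/4$. Therefore
$$\int_E\tilde w=\|\psi\mathbf 1_E\|_2^2\le\frac14\le\frac12\int_U\tilde w.$$
Since $A_1\ge16A$, we conclude that $\int_U\tilde w\le2\int_{U\setminus E}\tilde w\le2e\int_Uw$. $\square$

**Constructing the net.** Let $\mathcal S$ be a manifold that meets $B(a,r)$. Choose $p\in\mathcal S\cap B(a,r)$ and a linear isometry $O:\mathbb R^d\to T_p$. With $f$ as in (G1), define
$$\Phi(u)=p+2rOu+f(2rOu),\qquad u\in2U.$$
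Then $\Phi(U)\supset\mathcal S\cap B(a,r)$. Write $J(u)$ for the volume factor at $2rOu$.

Fix a smooth radial cutoff $\theta$, with a profile independent of $d$, that equals $1$ on $U$ and is supported in the interior of $2U$. Put
$$g_1=\frac{\theta\,f(2rO\,\cdot)}{C_1r^2},\qquad g_2=\frac{\theta\log J}{C_1d}.$$
By (G1) and (G2), a universal $C_1\ge1$ makes $\|Dg_1\|$, $\|D^2g_1\|$ and $|\nabla g_2|$ at most $1/2$.

Let $A=4000\,C_1b_1$ and $K=K(A)$. Partition the manifolds meeting $B(a,r)$ into cells such that, within a cell:

- the points $p$ differ by at most $r^2/m$, and so do the operators $rO$;
- the polynomials $\Pi_{Kd}\,g_1$ differ by at most $e^{-Kd}$ in $L^2(\gamma)$, and so do the polynomials $\Pi_{Kd}\,g_2$.

These polynomials have norm at most $C$. The scalar polynomials of degree at most $Kd$ form a space of dimension
$$\binom{Kd+d}{d}\le(e(K+1))^d.$$
The volumetric covering bound thus gives a partition in which the logarithm of the number of cells is at most $C_b^dD\log(1/r)$.

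The *type* of a configuration is the list of cells of its components that meet $B(a,r)$. Let $\mathcal N_a$ contain one configuration of each type that occurs. This set has the required size.

**Bounding the distance within a type.** Let $\mathcal S,\mathcal S'$ be in the same cell, and use primes for the objects associated with $\mathcal S'$. Fix a test $F=\varphi\chi$. The weights $w=(\varphi\circ\Phi)J$ and $w'=(\varphi\circ\Phi')J'$ are $(100m)$-log-Lipschitz on $U$. On $U$, define
$$\Lambda=\frac{2m}{r^2}|\Phi-\Phi'|+\Big|\log\frac J{J'}\Big|\ \le\ 6+2C_1m|g_1-g_1'|+C_1d|g_2-g_2'|.$$
Both $w/w'$ and $(\chi\circ\Phi)w/((\chi\circ\Phi')w')$ lie between $e^{-\Lambda}$ and $e^\Lambda$.

Apply Proposition 3 to $g_1-g_1'$ and to $g_2-g_2'$. The Cauchy–Schwarz inequality gives
$$\int_Uwe^{1000\Lambda}\le C\int_Uw,$$
and the same holds for $w'$. In particular,
$$\int_Uw\le C\int_Uw'\le Ce^t\int_U(\chi\circ\Phi')w'.$$
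Splitting $U$ according to whether $\Lambda\le t/1000$, we obtain
$$\int_U(\chi\circ\Phi)w\le e^{t/1000}\int_U(\chi\circ\Phi')w'+Ce^{-t}\int_Uw\le Ce^{t/1000}\int_U(\chi\circ\Phi')w'.$$

After multiplication by $(2r)^d$, this compares $\int_{\Phi(U)}F$ with $\int_{\Phi'(U)}F$. The part of $\Phi'(U)$ outside $B(a,r)$ contributes at most $4^de^{-m/10}v\le v_0/L$. Summing over components, two configurations of the same type satisfy
$$I_a(\mathcal M,F)\le Ce^{t/1000}I_a(\mathcal M',F).$$
By symmetry, $\Delta_a(\mathcal M,\mathcal M')\le t/1000+C\le t/900$. $\square$

### A.5 Proofs of Theorems 2 and 3

We return to general $\kappa$. All the instances consist of two opposite graphs over a common base.

**Proposition 4.** *Let $\mathcal B\subset\mathbb R^{D_0}$ be a compact connected $d$-dimensional submanifold without boundary, with reach at least $4/\kappa$ and volume $1/(4\rho)$. Let $f:\mathbb R^{D_0}\to\mathbb R^{D-D_0}$ be smooth. Suppose that, on the convex hull of $\mathcal B$,*
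$$|f|\ge\delta,\qquad\|Df\|\le1,\qquad\|D^2f\|\le\kappa/2,$$
*and that the graph of $f$ over $\mathcal B$ has volume factor at most $2$. Draw $u$ uniformly from $\mathcal B$ and an independent uniform sign $s$. Then the law of $(u,sf(u))$ satisfies Assumption 1 with $L=\Gamma=2$.*

*Proof.* By [14, Theorem 4.18], a compact submanifold has reach at least $1/\kappa$ if and only if $\operatorname{dist}(y-x,T_x)\le\kappa|y-x|^2/2$ for all of its points $x,y$. Apply this criterion to $\mathcal B$, and apply Taylor's formula to $f$. For two points of one graph, lying over $u$ and $u'$, the left side is at most
$$\big(\sqrt2\,\kappa/4+\kappa/2\big)|u-u'|^2/2.$$
So both graphs have reach at least $1/\kappa$.

If $|u-u'|\le\delta$, then $|f(u)+f(u')|\ge2\delta-\delta$. The graphs are therefore at distance at least $\delta$. Finally, the density equals $2\rho$ divided by the volume factor. $\square$

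**Free samples.** We choose $f$ at random, independently of the pairs $(u_i,s_i)$. Each construction specifies a set of $k$ *free* samples, determined by $u_1,\dots,u_N$. Given the $u_i$, the law of the data will not depend on the signs of the free samples. Conditionally on the data and on the other signs, the free signs are then independent and uniform.

For any method, the number of disagreements on the free samples is thus $X\sim\mathrm{Bin}(k,1/2)$. Since $\mathbb E\min(X,k-X)\ge(k-\sqrt k)/2$,
$$\mathbb E[\text{error}]\ge\frac{\mathbb Ek-\sqrt N}{2N}.\tag{A.14}$$

Given $k$, task (a) of Theorem 3 succeeds with probability at most $2^{1-k}$. Task (b) imposes at least $k/2$ independent equalities on the free signs, so it succeeds with probability at most $2^{-k/2}$. For Theorem 3, it therefore suffices to show that $\mathbb P(k\ge10)\ge0.95$. In each case, a bound on average over $f$ gives the same bound for some fixed $f$.

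**Random twists.** Consider balls of radius $\ell$ with disjoint interiors. Call the concentric balls of radius $0.99\ell$ their *cores*. Let $\theta_j$ be a smooth bump supported in the interior of the $j$th ball and equal to $1$ on its core. With independent uniform bits $\sigma_j$, set
$$f=\delta(\cos\Theta,\sin\Theta),\qquad\Theta=\pi\sum_j\sigma_j\theta_j.\tag{A.15}$$
Then $|f|=\delta$, $\|Df\|\le C\delta/\ell$ and $\|D^2f\|\le C\delta/\ell^2$. The derivative has rank at most one, so the volume factor is at most $\sqrt2$ whenever $\|Df\|\le1$.

A sample that lies in a core and is alone in its ball is free. Indeed, its sign is observed only through $s_i(-1)^{\sigma_j}$, and $\sigma_j$ affects no other observation.

**The case $\kappa\zeta\ge C_*$.** Here $C_*$ is a large universal constant. Let $\mathcal B$ be the product of a $(d-1)$-sphere of radius $4/\kappa$ and a circle of radius $R$, where $R$ is fixed by the required volume. By Assumption 3, $\kappa R$ exceeds any prescribed universal constant.

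Place at least $20$ equal discs with equally spaced centers on the circle, so that consecutive discs touch. Choose their number so that their radius $\ell$ lies in $[C_2/\kappa,2C_2/\kappa]$, for a large universal $C_2$. Apply (A.15) in the plane of the circle. Since $\delta\le1/\kappa$, Proposition 4 applies.

The cores cover at least $98\%$ of the circle. Given that a sample lies over a disc, the probability that another sample lies over the same disc is at most
$$4N\rho\cdot d\,\omega_d(4/\kappa)^{d-1}\cdot4\ell=\frac{16\,d(d+1)\,4^{d-1}\kappa\ell}{(\kappa\zeta)^d}\le0.01.$$
Thus $\mathbb Ek\ge0.97N$, and Markov's inequality gives $\mathbb P(k\ge N/4)\ge0.96$. With (A.14), this proves both theorems in this case.

**The case $\kappa\zeta<C_*$.** Let $\mathcal B\subset\mathbb R^{d+1}$ be the sphere of volume $1/(4\rho)$ centered at the origin. By Assumption 3, its radius $R$ is at least $4/\kappa$. Definition 2 gives $(R/\zeta)^d\le N$.

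Set $\ell=c_1\zeta$ for a small universal $c_1$. Call sample $i$ *isolated* if $|u_i-u_j|>2\ell$ for all $j\ne i$. Given $u_i$, it fails to be isolated with probability at most
$$4N\rho\,\omega_d(4\ell)^d=4(d+1)(4c_1)^d\le0.01.\tag{A.16}$$

*Completing Theorem 3.* Apply (A.15) to the balls centered at a maximal $2\ell$-separated subset of $\mathcal B$. Since $\delta\le c\kappa\zeta^2$, Proposition 4 applies when $c$ is small.

The balls of radius $2\ell$ cover $\mathcal B$, so the cores cover at least a $16^{-d}$ fraction of it. Assumption 3 gives $N\ge(C/C_*)^d$, where $C$ may be taken large compared with $C_*$. The number of samples in cores is therefore binomial with mean $\lambda\ge10^4$.

By Chebyshev's inequality, this number is at least $3\lambda/4$ with probability at least $0.99$. By (A.16) and Markov's inequality, at most $\lambda/4$ of these samples fail to be isolated, with probability at least $0.96$. Hence $\mathbb P(k\ge\lambda/2)\ge0.95$.

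*Completing Theorem 2.* We now need a field that makes almost every sample free. On $\mathbb R^{d+1}$, consider
$$\psi_0(x)=(1-|x|^2)_+^{n_0},\qquad n_0=4(d+1).$$
The integrals $I_j=\int(1-|x|^2)_+^j\,dx$ satisfy $I_{j-1}/I_j=1+(d+1)/(2j)$. By rotational symmetry, inserting a factor $x_1^2$ or $x_1^4$ gives integrals of at most $I_j/d$ and $3I_j/d^2$, respectively. Also,
$$\partial_1\psi_0=-2n_0x_1(1-|x|^2)_+^{n_0-1},$$
$$\partial_1^2\psi_0=-2n_0(1-|x|^2)_+^{n_0-1}+4n_0(n_0-1)x_1^2(1-|x|^2)_+^{n_0-2}.$$
Relative to the $L^2$ norm of $\psi_0$, these derivatives have $L^2$ norms at most $C\sqrt d$ and $Cd$. For third derivatives, the crude bound $Cd^3$ suffices.

Mollify $\psi_0$ slightly, rescale and normalize. This gives a smooth function $\psi$ supported in $B(0,\ell)$ such that, for all unit vectors $e$,
$$\|\psi\|_{L^2}=1,\qquad\|\partial_e\psi\|_{L^2}\le\frac{C\sqrt d}\ell,\qquad\|\partial_e^2\psi\|_{L^2}\le\frac{Cd}{\ell^2},\qquad\|\partial_e^3\psi\|_{L^2}\le\frac{Cd^3}{\ell^3}.$$
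Let $D_1=D-d-1$, and let $\xi=(\xi_1,\dots,\xi_{D_1})$ be independent Gaussian white noises on $\mathbb R^{d+1}$. Define the smooth field
$$f(u)=2\delta\,D_1^{-1/2}\,\xi\big(\psi(\cdot-u)\big).$$
Its value at an isolated sample is symmetric and independent of its values at all the other samples. Every isolated sample is therefore free. By (A.14) and (A.16), the expected error is at least $0.47$.

It remains to check the hypotheses of Proposition 4. Consider the bounded subset of $L^2$ given by
$$\mathcal T=\big\{(\ell/\sqrt d)^j\,\partial_e^j\psi(\cdot-u):\ j\in\{0,1,2\},\ |e|=1,\ |u|\le R\big\}.$$
For each $j$, its parametrization by $(u/\ell,e)$ is $Cd^3$-Lipschitz. Dudley's entropy bound [18] gives
$$\Big(\mathbb E\sup_{g\in\mathcal T}|\xi_1(g)|\Big)^2\le Cd\log(dR/\ell)\le C(d\log d+\log N).$$
The matrix deviation inequality [18, Theorem 9.1.1], applied to finite subsets of $\mathcal T$, states that
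$$\mathbb E\sup_{g\in\mathcal T}\Big||\xi(g)|-\sqrt{D_1}\,\|g\|_{L^2}\Big|\le C\,\mathbb E\sup_{g\in\mathcal T}|\xi_1(g)|.$$
By the hypothesis on $D$, the supremum on the left is at most $\sqrt{D_1}/2$ with probability at least $0.99$. On this event, throughout $B(0,R)$,
$$|f|\ge\delta,\qquad\|Df\|\le\frac{C\delta\sqrt d}\ell\le\frac1{\sqrt d},\qquad\|D^2f\|\le\frac{C\delta d}{\ell^2}\le\frac\kappa2.$$
Here we used $\delta\le c\kappa\zeta^2/d$ and $\kappa\zeta<C_*$, with $c$ small. The volume factor is at most $(1+1/d)^{d/2}\le2$, so Proposition 4 applies.

Discarding the complementary event reduces the expected error by at most $0.01$. Some admissible $f$ therefore has expected error at least $0.45$. $\square$

## B Review of Related Guarantees and Techniques

**Pairwise distances and local linear models.** Methods based on pairwise distances succeed when the gap exceeds the sample spacing [5]. Kinger, Dyballa and Zucker [6] give thresholds of this order for mutual nearest-neighbor graphs. The closest earlier results are [4], which obtains perfect clustering for $\delta\gg(\log N/N)^{2/d}$ with $d$ fixed, and the conditions of [1]. Both come with practical algorithms. For fixed $d$, (1.1) has the same exponent in $N$ as [4]. What is new here is the sharp dependence on $d$, including the range in which the required sampling radius does not depend on the gap.

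**Intersecting manifolds.** The works [7–10] treat intersections under angle conditions, with the dimension held fixed. We do not address intersections.

**Manifold estimation.** For fixed $d$, the optimal Hausdorff error from noiseless samples is of order $N^{-2/d}$, up to logarithmic factors [11, 12]. The sample bound of [13] for fitting a manifold to an arbitrary distribution likewise contains the inverse accuracy raised to the power $d/2$. Theorem 1(b) instead controls all but a small fraction of the volume, and it uses the density bounds of Assumption 1.

**Sources of the techniques.** Selecting a model through pairwise tests on a net is the minimum distance method of [19]. Hermite truncation is a standard tool for learning under Gaussian measures [20]; Proposition 3 adapts it to unknown weights that may be nearly singular with respect to the Gaussian. The interval enlargement in Proposition 2 follows the idea of dilation inequalities for log-concave measures [21], here combined with displacement convexity [16]. Spreading an oscillation over many normal directions to keep the curvature small also appears in Gromov's constructions [22].
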